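# On the macroscopic effect of a single draw in the training of wide convolutional classifiers

Claude

*Autonomous unpublished manuscript*

*Effet macroscopique d'un seul tirage dans l'apprentissage de classifieurs convolutifs larges*

**Abstract.** We study stochastic gradient descent for a classifier with a wide convolutional layer, a dense layer of fixed width and a linear read-out. The activation is the ReLU or the absolute value, the weights are random in the mean-field scaling, and the dense layer has a small initial bias $\beta>0$. We consider almost every finite training set and initial read-out for which no single object dominates the initial drift towards a kink. We prove that, with probability close to one, a single additional draw made shortly after the first sign change in the dense layer lowers the cost of the drawn object by at least $c\beta^2$. This holds at a time of order $\beta$, for every training object but one, and $c$ depends neither on the step size nor on the width. It follows that the law of this cost, given the initialization, has no large atom in the limit of vanishing step size, at large or infinite width. For such generic data, no deterministic gradient flow or mean-field equation is the limit of the algorithm.

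**Résumé.** Nous étudions l'algorithme du gradient stochastique pour un classifieur convolutif large, d'activation non régulière et de petit biais initial $\beta$. Pour des données génériques dont aucun objet ne domine la dérive initiale, un seul tirage supplémentaire bien placé modifie le classifieur, avec grande probabilité et en un temps d'ordre $\beta$, d'une quantité minorée indépendamment du pas et de la largeur. L'algorithme n'a donc pas de limite déterministe quand le pas tend vers zéro.

## Version française abrégée

L'analyse de l'apprentissage commence souvent, comme dans [2], par remplacer l'algorithme du gradient stochastique de pas $\tau$ par un flot déterministe. Cela suppose que l'influence de chaque tirage disparaisse avec $\tau$. Nous montrons que cette propriété est génériquement fausse pour le réseau (1)–(2).

Des filtres restent bloqués sur un point anguleux de l'activation, au fond d'une vallée de la fonction coût. Lorsqu'un neurone de la couche suivante change de signe, certaines vallées deviennent des crêtes. Tous ces filtres choisissent alors un versant sous l'effet des mêmes tirages, et leurs choix ne se compensent pas.

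**Théorème 0.1.** *Sous les hypothèses du Théorème 3, pour tout $\varepsilon>0$, il existe $c,\bar t>0$ tels que, pour $\beta$ assez petit, puis $\tau$ assez petit, on ait*

$$\sup_{x\in\mathbb R}\ \mathbb P\big(|L(\alpha^{\lfloor \bar t\beta/\tau\rfloor},s)-x|\le c\beta^2\ \big|\ \alpha^0\big)\le\varepsilon$$

*pour tout objet $s\in T$ sauf au plus un, hors d'un ensemble d'initialisations de probabilité exponentiellement petite en la largeur.*

## 1. Introduction

Neural net-based classifiers are trained by stochastic gradient descent, but much of their theory concerns a differential equation. Berlyand and Jabin [2] proved that, as long as the gradient flow stays among good classifiers, the cost decays like $1/t$ up to logarithms, while the parameters grow at most logarithmically. Sharp rates and margin maximization followed in [13], convergence in direction in [11], and a general theorem for $C^1$ definable potentials in [6].

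The passage from the algorithm to the equation is stated without proof in [2, Section 1.2], and it is routinely taken for granted. It rests on the idea that each random draw becomes negligible when the step size tends to zero. This note shows that the idea fails for a standard architecture, a standard random initialization and generic data, however wide the network is.

### 1.1. The network and its cost

The training set $T$ is a finite subset of $\mathbb R^{d+P-1}$. Each object $s\in T$ has a class $i(s)\in\{1,\dots,K\}$ and a weight $\nu(s)>0$, with $\sum_s\nu(s)=1$. Its *patches* are $s^{(r)}=(s_r,\dots,s_{r+d-1})$ for $r=1,\dots,P$. Throughout,

$$d\ge4,\qquad P\ge4,\qquad K\ge2,\qquad |T|\ge3 .$$

The first layer is convolutional, with $N$ channels and filters $w_j\in\mathbb R^d$. The second is dense, of width $m\ge2$, with weights $V_{j,r}\in\mathbb R^m$ and bias $b\in\mathbb R^m$:

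$$Y(s)=b+\frac1N\sum_{j=1}^N\sum_{r=1}^P V_{j,r}\,\lambda(w_j\cdot s^{(r)}).\tag{1}$$

As in [2], the activation is $\lambda(x)=x_+$ or $\lambda(x)=|x|$. We set $\lambda'=1$ on $(0,\infty)$ and $\lambda'=\lambda_-$ on $(-\infty,0]$, where $\lambda_-$ is $0$ or $-1$ respectively. Given a read-out $U\in\mathbb R^{K\times m}$, the prediction and the cost are

$$p(\alpha,s)=\operatorname{softmax}\big(U\lambda(Y(s))\big),\qquad L(\alpha,s)=-\log p_{i(s)}(\alpha,s),\tag{2}$$

and $\bar L=\sum_s\nu(s)L(\cdot,s)$. The parameter is $\alpha=(w/\sqrt N,V/\sqrt N,b,U)$. Unlike the network of [2], this one has several channels, a bias and a linear read-out.

Initially, the entries of the $w_j$ and $V_{j,r}$ are independent and uniform on $[-1,1]$. The corresponding entries of $\alpha^0$ thus have variance of order $1/N$, as recommended in [9]. Every coordinate of $b^0$ equals a small number $\beta>0$, and $U^0$ is a fixed matrix.

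### 1.2. The stochastic algorithm and the gradient flow

Let $\omega_0,\omega_1,\dots$ be independent objects with law $\nu$. The algorithm is $\alpha^{n+1}=\alpha^n-\tau\nabla_\alpha L(\alpha^n,\omega_n)$. Write $\chi_i$ for the basis vectors of $\mathbb R^K$ and $\odot$ for the coordinatewise product. With $s=\omega_n$ and $\delta=\delta(\alpha^n,s)=\lambda'(Y(s))\odot U^\top(\chi_{i(s)}-p)$, one step reads

$$\begin{aligned}
w_j&\leftarrow w_j+\tau\sum_r(V_{j,r}\cdot\delta)\,\lambda'(w_j\cdot s^{(r)})\,s^{(r)},& b&\leftarrow b+\tau\delta,\\
V_{j,r}&\leftarrow V_{j,r}+\tau\lambda(w_j\cdot s^{(r)})\,\delta,& U&\leftarrow U+\tau(\chi_{i(s)}-p)\,\lambda(Y(s))^\top .
\end{aligned}\tag{3}$$

The limit considered in [2] is $\tau\to0$, $n\tau\to t$, where one expects $\alpha^n$ to approach a flow

$$\partial_t\alpha(t,\alpha^0)=-\nabla_\alpha\bar L(\alpha(t,\alpha^0)).\tag{4}$$

For smooth activations this is correct. By Gronwall's inequality, one draw changes the result by $O(\tau)$ on bounded time intervals, and estimates of this kind underlie the stability theory of [10]. Under smoothness assumptions there are also deterministic mean-field limits as $N\to\infty$, see [15,16].

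For nonsmooth activations, it is proved in [3] that the algorithm approaches the *set* of solutions of the Clarke differential inclusion, which leaves open whether one solution is selected. Motion along an attracting discontinuity is discussed in [4]. The response of full-batch descent to perturbations of the size of one step is studied in [12]. A discrepancy between the algorithm and the flow, on times that grow as the step size vanishes, is exhibited in [18]. In experiments, training is known to be very sensitive to tiny perturbations [17].

That vanishing noise can leave a random limit is classical. Examples include the Peano phenomenon [1], scattering of random walks in orthants [14], and random fluid limits of Markov chains [8]; see also [7] on continuation past a non-Lipschitz singularity. We borrow this general picture. The work here is to show that training itself reaches such a singularity for generic data, and that averaging over the channels does not remove its effect.

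### 1.3. Statement of the result

For $w$ uniform on $[-1,1]^d$, define

$$\Theta(s,s')=1+\sum_r\mathbb E\Big[\lambda(w\cdot s^{(r)})\lambda(w\cdot s'^{(r)})+\tfrac13\lambda'(w\cdot s^{(r)})\lambda'(w\cdot s'^{(r)})\,s^{(r)}\cdot s'^{(r)}\Big],$$

$$g(s)=(U^0)^\top\big(\chi_{i(s)}-\tfrac1K\mathbf 1\big),\qquad v(s)=\sum_{s'\in T}\nu(s')\,\Theta(s,s')\,g(s').$$

To leading order, $v(s)\in\mathbb R^m$ is the initial drift of $Y(s)$.

**Definition 1.** *No object dominates the initial drift* if

$$\min_{l,s}v_l(s)<-2\max_{l,s}\ \nu(s)\,\Theta(s,s)\,|g_l(s)|.\tag{5}$$

**Definition 2.** Let $\sigma$ be the first step at which some coordinate $Y_l(s')$, $s'\in T$, is nonpositive. The run $\tilde\alpha$ *with one extra draw of $s$ at step $\sigma+\kappa$* starts from the same $\alpha^0$ and uses the sequence

$$\omega_0,\ \dots,\ \omega_{\sigma+\kappa-1},\ s,\ \omega_{\sigma+\kappa},\ \omega_{\sigma+\kappa+1},\ \dots$$

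If $\sigma=\infty$, we put $\tilde\alpha=\alpha$.

**Theorem 3.** *Fix the number of objects, their classes and their weights $\nu$. For Lebesgue-almost every choice of the objects and of $U^0$ that satisfies (5), there is an object $s_*\in T$ for which the following holds.*

*For every $\varepsilon>0$ there are an integer $\kappa$ and constants $c,\bar t,\beta_0>0$, and for every $\beta\in(0,\beta_0)$ there is $c_\beta>0$, with this property. If $N\ge1/c_\beta$, then with probability at least $1-e^{-c_\beta N}$ the initialization $\alpha^0$ is such that, for all $\tau\le c_\beta$ and all $s\in T\setminus\{s_*\}$, with $n=\lfloor\bar t\beta/\tau\rfloor$:*

*(i) the run with one extra draw of $s$ at step $\sigma+\kappa$ satisfies*

$$\mathbb P\big(L(\tilde\alpha^n,s)\le L(\alpha^n,s)-c\beta^2\ \big|\ \alpha^0\big)\ge1-\varepsilon;$$

*(ii) the unmodified run satisfies*

$$\sup_{x\in\mathbb R}\ \mathbb P\big(|L(\alpha^n,s)-x|\le c\beta^2\ \big|\ \alpha^0\big)\le\varepsilon .$$

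**Remark 1.** The gap $c\beta^2$ does not depend on $\tau$ or $N$. By (ii), two independent runs from the same $\alpha^0$ give costs that differ by more than $c\beta^2$ with probability at least $1-\varepsilon$. At fixed large width, no limit law of $\alpha^n$ as $\tau\to0$ has an atom of mass above $\varepsilon$, so the limit is not a flow as in (4). Nor do the predictions have a deterministic limit when $\tau\to0$ and $N\to\infty$, whatever the order or relative speed of these limits.

**Remark 2.** Condition (5) is typical of large samples. Let $T$ be an independent sample from a labeled distribution with bounded support and a density, and let $\nu$ be uniform. The right side of (5) is $O(1/|T|)$, while $v(s)$ tends to $(U^0)^\top F(s)$, where $F(s)=\mathbb E_{s'}[\Theta(s,s')(\chi_{i(s')}-\mathbf 1/K)]$. So (5) holds with probability tending to one if this limit has a negative coordinate on a set of positive probability. When $F$ is not almost surely zero and $U^0$ is standard Gaussian, this is the case with probability at least $1-2^{-m}$.

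The mechanism is as follows. Before step $\sigma$, a positive proportion of the filters become stuck on a kink $w_j\cdot e=0$, where $e$ is a patch, because this kink is a valley of the cost. At step $\sigma$ the backpropagated signal jumps, and some of these valleys become ridges. The corresponding filters are then within $O(\tau)$ of the ridge, so one step can decide on which side a positive proportion of them fall. An extra draw of $s$ pushes each filter towards the side that is better for $s$, and this rules out cancellations.

Theorem 3 concerns the first sign change, at a time of order $\beta$, and the constant $c$ is small and not quantified. We do not identify the limit laws. We also leave open whether the randomness survives in the regime $t\to\infty$ of [2], and what happens for a fully connected first layer. The estimates of [2] concern the flow itself and are not affected.

## 2. The proof of Theorem 3

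Unless indicated otherwise, the constants $C,c$ and those in $O(\cdot)$ depend only on the data, $U^0$ and $d,P,m,K,\lambda$. We use an auxiliary small parameter $\eta$, and constants in $O_\eta(\cdot)$ may also depend on it. The parameters are chosen in the order $\varepsilon,\eta,\beta$, and finally $\tau$ and $1/N$, each small enough in terms of the previous ones.

After removing a null set, we may assume the following.

- **(a)** The coordinates of each $g(s)$ are nonzero and distinct.
- **(b)** The patches are pairwise non-parallel, and $s^{(1)}\cdot s^{(2)}\ne0$. For distinct $s,s',s''$, the vectors $s^{(1)},s^{(2)},s'^{(3)},s''^{(4)}$ are linearly independent.
- **(c)** The numbers $v_l(s)$ are distinct.
- **(d)** Finitely many nonzero polynomials in the objects do not vanish. They are specified in Section 2.2 and Lemma 2.6, and are taken for all possible choices of indices and slopes.

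To see that (c) is generic, multiply one object $s$ by $x>0$. Then $v_l(s)$ is quadratic in $x$, with leading coefficient $\nu(s)(\Theta(s,s)-1)g_l(s)$, while $v_{l'}(s')$ is affine for $s'\ne s$. By (a), any equality involving $v_l(s)$ holds for at most two values of $x$.

Let $-v_*=v_{l_*}(s_*)$ be the minimum in (5). Put

$$y=Y_{l_*}(s_*),\quad \nu_*=\nu(s_*),\quad t_*=\frac\beta{v_*},\quad h=\eta^3\beta,\quad n_1=\Big\lfloor\frac{t_*+h}\tau\Big\rfloor .$$

Thus $\bar t=1/v_*+\eta^3$. We replace $\sigma$ by $\min(\sigma,n_1)$, which does not affect the statement.

The proof uses finitely many averages over $j$ of bounded functions of $(w_j^0,V_j^0)$. These functions do not depend on $\tau$ or $N$. We fix an initialization for which all these averages are within $\beta^3$ of their expectations. By Hoeffding's inequality, this event has the probability required in the theorem. From now on, $\mathbb P$ refers to the draws only.

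### 2.1. The dense layer and the draws around its first sign change

By (3), for any sequence of draws and $n\le n_1$, each of $w_j,V_{j,r},b,U$ moves by at most $C\tau$ per step. Hence there is $C_0$ such that $|w_j^n\cdot e-w_j^0\cdot e|<C_0\beta$ for every patch $e$.

Call a channel *free* if $|w_j^0\cdot e|>C_0\beta$ for every patch, and *critical at $e$* if $e$ is the only patch for which this fails. Critical channels form a proportion $O(\beta)$ of all channels. By (b), those that are neither free nor critical form a proportion $O(\beta^2)$.

We have $Y^0(s)=\beta\mathbf 1+O(\beta^3)$, and therefore $Y^n(s)=O(\beta)$. Moreover,

$$\begin{aligned}\delta(\alpha^n,s)&=\lambda'(Y^n(s))\odot g(s)+O(\beta),\\ Y^{n+1}(s)-Y^n(s)&=\tau\,\Theta(s,\omega_n)\,\delta(\alpha^n,\omega_n)+O(\tau\beta).\end{aligned}\tag{6}$$

For the second line, insert (3) into (1). The slopes of free channels are constant, and the other channels contribute $O(\tau\beta)$. Then replace the parameters by their initial values and the averages by expectations, using $\mathbb E\,V_{j,r}^0(V_{j,r'}^0)^\top=\frac13\mathbf 1_{r=r'}I$.

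We measure the fluctuations of the draws by

$$\Delta(n,n')=\max_{s\in T}\big|\#\{n\le k<n':\omega_k=s\}-\nu(s)(n'-n)\big|.$$

**Lemma 2.1.** *There are $k_0=k_0(\varepsilon)$ and an event $\mathcal E$ of probability at least $1-\varepsilon$ on which $\tau\sigma=t_*+O(\beta^2)$ and $y_\sigma\le0$. On $\mathcal E$, the following also holds for the original run and for every run with one extra draw at a step $\sigma+\kappa$, $\kappa\ge k_0$:*

- *$\tau\Delta(n,n')\le2\beta^3$ for all $n\le n'\le n_1$;*
- *all coordinates $Y_l(s)$ other than $y$ are positive up to step $n_1$;*
- *$y_n\le0$ for $\sigma+k_0\le n\le n_1$.*

**Proof.** Let $\mathcal E$ be the event that the original sequence satisfies $\tau\Delta(n,n')\le\beta^3$ for all $n\le n'\le n_1$, and $\Delta(\sigma,\sigma+k)\le c_0k$ for all $k\ge k_0$. Here $c_0$ is a small constant. The first condition has probability tending to one as $\tau\to0$, by Hoeffding's inequality. The second has probability tending to one as $k_0\to\infty$, because the draws after the stopping time $\sigma$ are independent with law $\nu$. An extra draw changes each $\Delta$ by at most $1$.

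On $\mathcal E$, (6) gives $Y_l^n(s)=\beta+n\tau v_l(s)+O(\beta^2)$ for $n\le\sigma$. By (c), we get $\tau\sigma=t_*+O(\beta^2)$ and $y_\sigma\le0$, and the other coordinates are at least $c\beta$ at step $\sigma$. They move by $O(h)$ until step $n_1$, so they remain positive if $\eta$ is small.

In (6), the sign of $y$ then matters only when $s_*$ is drawn. Taking the less favorable sign at each such draw, we obtain

$$y_{\sigma+k}\le\tau k\big(-v_*+2\nu_*\Theta(s_*,s_*)|g_{l_*}(s_*)|+C\beta\big)+C\tau\Delta(\sigma,\sigma+k).$$

By (5), this is negative for $k\ge k_0$ if $c_0$ is small and $k_0$ is large. □

The draws just before $\sigma$ are not independent. The next lemma shows that they still contain a long run of $s_*$ preceded by a typical past.

**Lemma 2.2.** *For every $\gamma>0$ there is $D\ge1$ with the following property. For every integer $R\ge1$ and every $\varepsilon>0$ there is an integer $H$ such that, if $\beta\le1/H$, then on $\mathcal E$, outside an event of probability at most $\varepsilon$, some $n\in[\sigma-H,\sigma-R]$ satisfies*

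$$\omega_n=\dots=\omega_{n+R-1}=s_*,\qquad \Delta(n',n)\le D+5\gamma(n-n')\quad\text{for all }n'\le n.\tag{7}$$

**Proof.** We first show that, for every $k$ and every $B\subset T^k$,

$$\mathbb P\big(\sigma\ge k,\ y_\sigma\le0,\ (\omega_{\sigma-k},\dots,\omega_{\sigma-1})\in B\big)\le C(1+\beta k)\,\nu^{\otimes k}(B).\tag{8}$$

It suffices to treat a single word. If $y_\sigma\le0$, then $|y_\sigma|\le C\tau$. So by (6) the word forces $y_{\sigma-k}$ into a deterministic interval $I$ of length $C\tau(1+\beta k)$. The event $\{n<\sigma,\ y_n\in I\}$ is independent of $\omega_n,\dots,\omega_{n+k-1}$. Hence the left side of (8) is at most $\nu^{\otimes k}(B)$ times the expected number of visits to $I$ before $\sigma$.

Before $\sigma$, the increments of $y$ are $O(\tau)$ and have conditional mean at most $-\tau v_*/2$. By Azuma's inequality, a visit $k'$ steps after the first one has probability at most $e^{-ck'}$ when $k'\ge C|I|/\tau$. This proves (8).

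By (8) and Hoeffding's inequality,

$$\Delta(\sigma-k,\sigma)\le\gamma k\quad\text{for all }H\le k\le\sigma\tag{9}$$

holds on $\mathcal E$, outside an event of probability at most $C\sum_{k\ge H}(1+k)e^{-2\gamma^2k}$.

Next consider a two-sided independent sequence with law $\nu$. Choose $D$ so that, with positive probability, $\Delta(-k,0)\le D+\gamma k$ for all $k\ge0$. This event is independent of $\{\omega_0=\dots=\omega_{R-1}=s_*\}$, so their intersection has positive probability. By the ergodic theorem, the probability that this intersection occurs at some shift in a range of length $H/2-R$ tends to one as $H\to\infty$.

Apply (8) with $k=H$. Outside an event whose probability tends to zero as $H\to\infty$, there is $n\in[\sigma-H/2,\sigma-R]$ that starts a run of $R$ copies of $s_*$ and satisfies $\Delta(n',n)\le D+\gamma(n-n')$ for $\sigma-H\le n'\le n$.

For $n'<\sigma-H$ we have $H\le\sigma-n'\le2(n-n')$, and (9) gives

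$$\Delta(n',n)\le\Delta(n',\sigma)+\Delta(\sigma-H,\sigma)+\Delta(\sigma-H,n)\le D+5\gamma(n-n').\qquad\square$$

### 2.2. A relation between the cost and the channels near a kink

Consider a channel critical at $e$, drop the index $j$, and put $z_n=w^n\cdot e$. Its *side* is $+$ if $z_n>0$ and $-$ otherwise. Define

$$\xi_\pm(s)=\sum_r\big(V_r^0\cdot g(s)\big)\,\lambda'_{s,r}\;s^{(r)}\cdot e .\tag{10}$$

Here $\lambda'_{s,r}=\lambda'(w^0\cdot s^{(r)})$, except at the patch $e$, where the slope is $1$ on side $+$ and $\lambda_-$ on side $-$. If $e$ is not a patch of $s$, we simply write $\xi(s)$.

Let $g'$ be $g(s_*)$ with its coordinate $l_*$ multiplied by $\lambda_-$. Define $\xi'_\pm$ by (10) with $g'$ in place of $g(s_*)$. As long as the coordinates other than $y$ are positive, (3) and (6) give

$$\frac{z_{n+1}-z_n}\tau=O(\beta)+\begin{cases}\xi_\pm(\omega_n)&\text{if }y_n>0,\\ \xi'_\pm(\omega_n)&\text{if }y_n\le0,\end{cases}\tag{11}$$

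where $\pm$ is the side of $z_n$. The drifts before and after the sign change are

$$u_\pm=\sum_s\nu(s)\xi_\pm(s),\qquad u'_\pm=\sum_s\nu(s)\xi'_\pm(s).$$

For fixed slopes, these are linear forms in $V^0$. For $l\ne l_*$, the coefficient of $(V^0_r)_l$ is $\sum_s\nu(s)g_l(s)\lambda'_{s,r}\,s^{(r)}\cdot e$. The terms of this sum involve different monomials in the objects, so it is a nonzero polynomial as soon as one of its slopes is nonzero.

By (d), the four forms are therefore nonzero, with one exception. If $\lambda$ is the ReLU and the channel is inactive on all patches other than $e$, then $u_-=u'_-=0$. Such a channel never moves again once it is on side $-$.

We *discard* a critical channel in either of two cases:

- one of its nonzero forms $u_\pm,u'_\pm$ has absolute value less than $\eta$;
- $z_0$ is within $\eta\beta$ of $\{0,-t_*u_+,-t_*u_-\}$.

Since $w^0$ and $V^0$ are independent and uniform on cubes, the discarded channels form a proportion $O(\eta\beta)$.

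A remaining critical channel is *captured* if $u_+<0<u_-$ and $-t_*u_-<z_0<-t_*u_+$. A captured channel is a *fork* if $u'_-<0<u'_+$. These notions depend only on the initialization.

For a fork, $e$ must be a patch of $s_*$, since otherwise $u'_+-u'_-=u_+-u_-$. Hence

$$\xi'_+(s_*)>\xi'_-(s_*),\qquad \xi'_\pm(s)=\xi(s)\quad\text{for }s\ne s_* .\tag{12}$$

**Lemma 2.3.** *On $\mathcal E$, in each of the runs of Lemma 2.1, a critical channel that is not discarded behaves as follows.*

1. *If it is not captured, it does not change side between steps $\sigma$ and $n_1$.*
2. *If it is captured, it changes side at least once before step $\sigma-c\eta\beta/\tau$, and $z_\sigma=O(\beta^2)$.*
3. *If it is captured but is not a fork, then $z_{n_1}=hu+O_\eta(\beta^2)$, where $u\in\{0,u'_+,u'_-\}$ depends only on the initialization.*
4. *If it is a fork and stays on side $\pm$ from step $\sigma+\beta^2/\tau$ to step $n_1$, then $z_{n_1}=hu'_\pm+O(\beta^2)$.*

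**Proof.** Summing (11) and using $\tau\Delta\le2\beta^3$, we get for $n\le n'\le\sigma$

$$z_{n'}-z_n=\tau(n'-n)\,u+O(\beta^2).\tag{13}$$

Here $u=u_\pm$ if the side is constantly $\pm$. In any case $u$ can be taken between $u_-$ and $u_+$, because $\xi_+$ and $\xi_-$ differ at only one object. The same holds between $\sigma$ and $n_1$ with $u'_\pm$, since the first $k_0$ steps contribute only $O(\tau k_0)$.

Suppose $z_0>0$, so that $z_0\ge\eta\beta$. The case $z_0<0$ is symmetric, or trivial for the exceptional ReLU channels.

If $z_0+t_*u_+>0$, this number is at least $\eta\beta$. Then $z$ stays positive up to step $\sigma$, and $z_\sigma\ge\eta\beta/2$.

Otherwise $u_+<0$, and $z$ changes side before time $t_*-c\eta\beta$. There are three possibilities.

- If $u_-\le-\eta$, then (13) gives $z_\sigma\le-c\eta^2\beta$.
- If the channel is exceptional, it stops moving.
- If $u_-\ge\eta$, it is captured. Applying (13) from the last change of side gives $z_\sigma=O(\beta^2)$.

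Since $z$ moves by $O(\eta^3\beta)$ between $\sigma$ and $n_1$, statements 1 and 2 follow.

For statement 3, if $u'_+<0<u'_-$ then $z$ remains $O(\beta^2)$ by the same argument. If $u'_+$ and $u'_-$ have the same sign, then by (13) $z$ has that sign from time $\tau\sigma+O_\eta(\beta^2)$ on, and (13) gives the claim. Statement 4 follows directly from statement 2 and (13). □

**Lemma 2.4.** *Let $s\ne s_*$, and let $\tilde\alpha$ have one extra draw at step $\sigma+\kappa$, with $\kappa\ge k_0$. Write $e_j$ for the patch at which channel $j$ is critical. On $\mathcal E$,*

$$L(\alpha^{n_1},s)-L(\tilde\alpha^{n_1},s)=\frac1N\sum_{j\text{ fork}}\frac{\xi_j(s)}{|e_j|^2}\,(\tilde z_{j,n_1}-z_{j,n_1})+O(\eta\beta h)+O_\eta(\beta^3).\tag{14}$$

**Proof.** The runs coincide at step $\sigma$, and afterwards every parameter stays within $O(h)$ of its value at that step. From step $\sigma+k_0$ on, the slopes of the dense layer are constant and are the same in both runs.

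Consider a parameter whose update in (3) involves only constant slopes. Its increments are $\tau(G(s')+O(h))$, where $s'$ is the drawn object and the function $G$ is common to both runs. The numbers of draws of each object in the two runs differ by at most one. So the final values of this parameter differ by $O(h^2+\tau k_0)=O(h^2)$.

This applies to $b$, $U$ and all $V_{j,r}$. It applies to $w_j$ for free channels and for those in case 1 of Lemma 2.3. For a captured channel, it applies to the component of $w_j$ orthogonal to $e_j$, since the only varying slope multiplies $e_j$.

For captured channels that are not forks, the components along $e_j$ differ by $O_\eta(\beta^2)$, and these channels form a proportion $O(\beta)$. For discarded channels, and for those neither free nor critical, the filters differ by $O(h)$, and these channels form a proportion $O(\eta\beta)$.

The slopes of a fork on the patches of $s$ are constant. Since $h^2=\eta^3\beta h$, we obtain from (1), at step $n_1$,

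$$\tilde Y(s)-Y(s)=\frac1N\sum_{j\text{ fork}}\sum_rV^0_{j,r}\,\lambda'(w_j^0\cdot s^{(r)})\,\frac{s^{(r)}\cdot e_j}{|e_j|^2}\,(\tilde z_j-z_j)+O(\eta\beta h)+O_\eta(\beta^3).$$

The sum is $O(\beta h)$. Both $Y(s)$ and $\tilde Y(s)$ have positive coordinates. In that region the cost is a smooth function of $(U,Y)$, with $Y$-gradient $-g(s)+O(\beta)$. Now (10) gives (14). □

Note that $\xi_j(s)$ plays two roles. In (11) it is the displacement of the fork when $s$ is drawn, and in (14) it is the effect of the fork on the cost of $s$.

### 2.3. The key bounds for walks with two sides

**Lemma 2.5.** *Let $Z$ and $Z'$ be real sequences whose increments at step $k$ equal $\zeta_{k,\pm}$, according to their own current side, up to errors. Suppose that the absolute values of all these errors sum to at most $E$.*

1. *If $\zeta_{k,+}\ge\zeta_{k,-}$ for all $k$ and $Z'_0\ge Z_0+E$, then $Z'_k\ge Z_k$ for all $k$.*
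2. *If $0\le\zeta_{k,-}-\zeta_{k,+}\le2a$ for all $k$, then $|Z'_k-Z_k|\le\max(|Z'_0-Z_0|,2a)+E$.*

*Now let $Z$ be an adapted process with increments bounded by $C$.*

3. *Suppose that, until some stopping time, its conditional drift is at least $\eta'>0$ on side $+$ and at most $-\eta'$ on side $-$. Then the probability that it changes side after step $k$ and before that time is at most $C_{\eta'}e^{-c_{\eta'}k}$.*

**Proof.** In statement 1, a nonnegative gap $Z'_k-Z_k$ can decrease only through the errors. In statement 2, apart from errors, an absolute gap $G$ is either unchanged or replaced by $|G-(\zeta_{k,-}-\zeta_{k,+})|\le\max(G,2a)$. Both claims follow by induction.

For statement 3, we have $|Z_{k+1}|\ge|Z_k|\pm(Z_{k+1}-Z_k)$ on side $\pm$. Before the stopping time, $|Z_k|$ is therefore at least $\eta'k$ plus a martingale with bounded increments. A change of side requires $|Z_k|\le C$. Apply Azuma's inequality and sum over the steps. □

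The next lemma is where the convolution is used. It shows that the random initialization contains channels of the kind we need.

**Lemma 2.6.** *Let $s\ne s_*$ and $e=s_*^{(1)}$. There is $w^*\in(-1,1)^d$, orthogonal to $e$ and to no other patch, such that, with the slopes of $w^*$, the six linear forms*

$$\xi_+(s_*),\quad\xi_-(s_*),\quad\xi'_+(s_*),\quad\xi'_-(s_*),\quad\xi(s),\quad\mu=\sum_{s'\ne s_*}\nu(s')\xi(s')$$

*in $V=(V_1,\dots,V_P)$ are linearly independent.*

**Proof.** Take a third object $s''$. By (b), we can choose $w^*$ with positive scalar products with $s_*^{(2)}$, $s^{(3)}$ and $s''^{(4)}$. For $r\ge2$, put

$$A_r(s')=\lambda'(w^*\cdot s'^{(r)})\,s'^{(r)}\cdot e,\qquad B=\sum_{r\ge2}A_r(s_*)V_r .$$

Since $g(s_*)-g'$ is a nonzero multiple of the $l_*$-th basis vector, the first four forms span the same space as

$$V_1\cdot g(s_*),\qquad (V_1)_{l_*},\qquad B_{l_*},\qquad B\cdot g(s_*).$$

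We show that these four forms, together with $\xi(s)$ and $\mu$, can take arbitrary values.

Fix $l\ne l_*$. By (a), the choice of $V_1$ prescribes the first two. Since $A_2(s_*)\ne0$, the choice of $(V_2)_{l_*}$ prescribes the third. The variables $(V_2)_l,(V_3)_l,(V_4)_l$ do not affect these three forms. They act on $(B\cdot g(s_*),\xi(s),\mu)$ with determinant

$$g_l(s_*)g_l(s)\sum_{s'\ne s_*,s}\nu(s')g_l(s')\det\big(A(s_*),A(s),A(s')\big),\qquad A=(A_2,A_3,A_4).$$

With the slopes held fixed, this is a polynomial in the objects. To see that it is nonzero, take for $s$ and $s''$ the basis vectors of indices $d+2$ and $d+3$, and set the remaining objects other than $s_*$ to zero. The only surviving matrix is triangular, with determinant $(s_*^{(2)}\cdot e)\,(s_*)_d^2$. We conclude by (d). □

By Lemma 2.6, we can fix a small $a>0$ and an affine map $(\rho_+,\rho_-)\mapsto V(\rho_+,\rho_-)$, whose values have entries in $[-\frac12,\frac12]$ for small $\rho_\pm$, such that

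$$\xi_\pm(s_*)=\mp a,\qquad\xi'_\pm(s_*)=\pm\rho_\pm,\qquad\xi(s)=20a,\qquad\mu=0.\tag{15}$$

Then $u_\pm=\mp\nu_*a$ and $u'_\pm=\pm\nu_*\rho_\pm$. Like the constants $C$ and $c$, the number $a$ does not depend on any of the small parameters.

### 2.4. Proof of the lower bound on the effect of one draw

**Proposition 2.7.** *Let $\varepsilon>0$, $k_0=k_0(\varepsilon)$ and $k_1>k_0$. There is $c_2>0$ such that the following holds for every small enough $\eta$, and then for small enough $\beta$ and $\tau$. For every $s\ne s_*$ and $k_0\le\kappa<k_1$, the run with one extra draw of $s$ at step $\sigma+\kappa$ satisfies*

$$\mathbb P\big(L(\alpha^{n_1},s)-L(\tilde\alpha^{n_1},s)\ge c_2\beta h\big)\ge1-C\varepsilon .$$

**Proof.** Since $T$ is finite, we may fix $s$. We work on $\mathcal E$, and $O(\varepsilon)$ denotes the probability of the events removed from it. For a fork, put

$$Z_k=\frac{z_{\sigma+k}}\tau,\qquad\tilde Z_k=\frac{\tilde z_{\sigma+k+1}}\tau\qquad(k\ge\kappa).$$

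By (11), both sequences have increments $\xi'_\pm(\omega_{\sigma+k})+O(\beta)$, and

$$\tilde Z_\kappa=Z_\kappa+\xi(s)+O(\beta).\tag{16}$$

*Step 1. A path of ridges whose two ends fall on opposite sides.* Choose $\gamma$ small compared with $\nu_*a$, and let $D$ be given by Lemma 2.2. Take $R$ to be a large multiple of $D/a$, and let $H$ be given by the same lemma. Then choose $\rho>0$ such that $(H+k_1)\rho$ is small compared with $a$.

For $\theta\in[0,1]$, let $V^\theta=V(\theta\rho,(1-\theta)\rho)$. Let $(W_k^\theta)_{k\ge k_1}$ be the walk whose increments are exactly $\xi'_\pm(\omega_{\sigma+k})$, computed with $V^\theta$ and the slopes of $w^*$. Let $X$ be a large multiple of $H+k_1$.

We claim that there are $\theta_0\in(0,\frac12)$ and $k'$ such that, for any starting point in $[-X,X]$, with probability at least $1-4\varepsilon$,

$$W_k^{\theta_0}\le0<W_k^{1-\theta_0}\quad\text{for all }k\ge k'.\tag{17}$$

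For $\theta\ge\frac12$, the drift on side $+$ is at least $\nu_*\rho/2$. So there is $\Lambda$ such that these walks, once above $\Lambda$, stay positive forever with probability at least $1-\varepsilon$.

The walk $W^1$ is a submartingale with bounded increments. It does not converge, because it jumps by $20a$ whenever $s$ is drawn. It is therefore almost surely unbounded above. Started from $-X-1$, it exceeds $\Lambda$ before some step $k'$ with probability at least $1-\varepsilon$.

If $\theta_0$ is small enough, the increments of $W^{1-\theta_0}$ differ from those prescribed for $W^1$ by a total of at most $1$ during these steps. By Lemma 2.5(1), $W^{1-\theta_0}$ then also exceeds $\Lambda$ before step $k'$, from any starting point in $[-X,X]$. This gives the second inequality in (17). The first is symmetric.

*Step 2. The special channels.* Let $k_2\ge k'$ be large, and put $\bar r=c/k_2$ with $c$ small. Choose $\theta_0<\theta_1<\dots<\theta_I=1-\theta_0$ with $I\le Ck_2$ and $|V^{\theta_{i+1}}-V^{\theta_i}|\le\bar r$.

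Let $\mathcal G_i$ be the set of channels that are critical at $e=s_*^{(1)}$, have the slopes of $w^*$ on the other patches, and satisfy

$$|V^0-V^{\theta_i}|\le\bar r,\qquad\tfrac13t_*\nu_*a<z_0<\tfrac23t_*\nu_*a,$$

where $V^0$ denotes the channel's initial weights. We call these channels *special*. Each $\mathcal G_i$ contains at least $c_1\beta N$ channels, where $c_1>0$ depends on $k_2$ but not on $\eta$ or $\beta$.

For large $k_2$, the drifts of special channels after the sign change point away from zero and have size at least $\nu_*\theta_0\rho/2$. By Lemma 2.5(3) and Markov's inequality, the probability that, in some $\mathcal G_i$, more than half of the channels have $Z$ or $\tilde Z$ changing side after index $k_2$ is at most $C'k_2e^{-c'(k_2-k_1)}$. The constants $C',c'$ do not depend on $k_2$. We fix $k_2$ so that this probability is at most $\varepsilon$. For small $\eta$, every special channel is a fork.

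*Step 3. The special channels are synchronized.* Outside an event of probability $\varepsilon$, there is a step $n$ as in (7). By Lemma 2.3(2), each special channel has changed side before $n$. Let $n'\le n$ be the step just after its last change of side. By (7), (11) and (15),

$$\frac{|z_n|}\tau\le C-\frac{\nu_*a}2(n-n')+C\big(D+5\gamma(n-n')\big)\le CD .$$

Each of the next $R$ draws is $s_*$, and moves $z/\tau$ towards the opposite side by an amount between $a/2$ and $3a/2$. By the choice of $R$, we get $|z_{n+R}|\le\frac32a\tau$ for all special channels at once.

There are at most $H+k_1$ steps from $n+R$ to $\sigma+k_1$. During these steps, all special channels follow the recursion (11) associated with $V(0,0)$, with errors $O(\rho+\bar r+\beta)$ per step. In that recursion, $\zeta_--\zeta_+$ is always $0$ or $2a$. Our choices make the total error at most $a/2$ per channel. By Lemma 2.5(2), the values $Z_{k_1}$ of any two special channels differ by at most $4a$.

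Let $x$ be the value of $Z_{k_1}$ for one fixed special channel. It depends only on the draws before step $\sigma+k_1$, and $|x|+9a\le X$.

When $y\le0$, the recursion associated with $V(0,0)$ does not depend on the side. So (15) and (16) give $\tilde Z_{k_1}\ge Z_{k_1}+18a$. Hence every special channel satisfies

$$Z_{k_1}\le x+4a,\qquad\tilde Z_{k_1}\ge x+14a.\tag{18}$$

*Step 4. The extra draw changes the side of a whole group.* Start all the walks $W^{\theta_i}$ from $x+9a$. Conditionally on the draws before step $\sigma+k_1$, (17) holds with probability at least $1-4\varepsilon$. When it holds, there is an index $i$ with

$$W^{\theta_i}_{k_2}\le0<W^{\theta_{i+1}}_{k_2}.$$

Between indices $k_1$ and $k_2$, a channel of $\mathcal G_i$ follows the recursion of either of these two walks, with total error at most $Ck_2(\bar r+\beta)\le a$. By (18) and Lemma 2.5(1),

$$Z_{k_2}\le W^{\theta_i}_{k_2}\le0<W^{\theta_{i+1}}_{k_2}\le\tilde Z_{k_2}.$$

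By Step 2, at least half of the channels of $\mathcal G_i$ keep these sides until step $n_1$. For each of them, Lemma 2.3(4) gives

$$\tilde z_{n_1}-z_{n_1}=h(u'_+-u'_-)+O(\beta^2)\ge\tfrac12\nu_*\rho h .$$

They also have $\xi(s)\ge10a$. Together they contribute at least $2c_2\beta h$ to the right side of (14), where $c_2>0$ does not depend on $\eta$ or $\beta$.

*Step 5. The other forks cannot compensate.* The drifts $u'_\pm$ of every fork have size at least $\eta$. By Lemma 2.5(3) and Markov's inequality, there is $k_3$, depending on $\eta$, $\varepsilon$ and $k_1$ but not on $\beta$, with this property: outside an event of probability $\varepsilon$, at most $\eta\beta N$ forks have $Z$ or $\tilde Z$ changing side after index $k_3$. These forks contribute $O(\eta\beta h)$ to (14). So do the forks with $|\xi(s)|<\eta$.

Consider any other fork, and suppose $\xi(s)\ge\eta$. Once $\beta k_3$ is small compared with $\eta$, relations (12) and (16) and Lemma 2.5(1) give $\tilde Z_{k_3}\ge Z_{k_3}$. So the fork cannot end on side $+$ in the original run and on side $-$ in the modified one. By Lemma 2.3(4),

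$$\xi(s)\,(\tilde z_{n_1}-z_{n_1})\ge-C\beta^2 .$$

The same inequality holds when $\xi(s)\le-\eta$, by exchanging the two runs.

Inserting these bounds in (14), we obtain, with probability at least $1-C\varepsilon$,

$$L(\alpha^{n_1},s)-L(\tilde\alpha^{n_1},s)\ge(2c_2-C\eta)\,\beta h-C_\eta\beta^3 .$$

Since $\beta h=\eta^3\beta^2$, this is at least $c_2\beta h$ when $\eta$, and then $\beta$, are small enough. □

### 2.5. The end of the proof of Theorem 3: the absence of large atoms

We now make a perturbation that changes the cost but hardly changes the law of the draws. This way of bounding fluctuations from below is in the spirit of Chatterjee [5].

Let $J\ge2$ be an integer and let $\varepsilon'>0$. Apply Proposition 2.7 with failure probability at most $\varepsilon'$. This fixes $k_0$ and leaves $k_1$ free.

Let $Q$ be the random operation that inserts $s$ at step $\sigma+\kappa$, with $\kappa$ uniform on $\{k_0,\dots,k_1-1\}$. It does not change $\sigma$. Applied to an independent sequence with law $\nu$, it produces a sequence whose law has density

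$$\frac1{(k_1-k_0)\,\nu(s)}\sum_{\kappa=k_0}^{k_1-1}\mathbf 1_{\{\omega_{\sigma+\kappa}=s\}}$$

with respect to the original law. This density has variance at most $\varepsilon_1^2$, where $\varepsilon_1=((k_1-k_0)\min\nu)^{-1/2}$. So the two laws are within $\varepsilon_1$ in total variation.

Starting from $\omega^{[0]}=\omega$, apply $Q$ independently to obtain $\omega^{[1]},\dots,\omega^{[J-1]}$. Let $L_i$ be the cost of $s$ at step $n_1$ for the sequence $\omega^{[i]}$. A Markov kernel does not increase total variation, so the law of each $\omega^{[i]}$ is within $J\varepsilon_1$ of that of $\omega$. By Proposition 2.7, outside an event of probability at most $J(\varepsilon'+J\varepsilon_1)$,

$$L_{i+1}\le L_i-c_2\beta h\qquad\text{for }i=0,\dots,J-2 .$$

When this holds, an interval $\mathcal I$ of length less than $c_2\beta h$ contains at most one of the $L_i$. Taking the expectation of the number of $L_i$ in $\mathcal I$ gives

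$$J\big(\mathbb P(L_0\in\mathcal I)-J\varepsilon_1\big)\le1+J^2(\varepsilon'+J\varepsilon_1),$$

and hence

$$\mathbb P(L_0\in\mathcal I)\le\frac1J+J\varepsilon'+2J^2\varepsilon_1 .$$

Choose successively $J$, $\varepsilon'$ and $k_1$ so that each of the three terms is at most $\varepsilon/3$. This proves (ii) with $c=c_2\eta^3/3$. Since $\varepsilon'\le\varepsilon$, Proposition 2.7 gives (i) with the same $c$ and $\bar t$, and with $\kappa=k_0$. This completes the proof of Theorem 3. □
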